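# Limits of Machine Discovery of Partial Differential Equations from Small Spatiotemporal Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression is often asked to recover a partial differential equation (PDE) from a small patch of one solution. Yuan et al. (2019) prove that their method, $\text{S}^3\text{d}$, selects the right terms when the dictionary matrix is orthonormal. A dictionary of $m$ terms then costs only a factor $\sqrt{\log m}$ in noise tolerance. We determine what replaces this guarantee for scalar equations in one space dimension, observed on a square window of size $h\to0$.

With $n$ samples, noise $\sigma$ in the time derivative and no cap on the number of active terms, recovery is impossible when $\sigma/\sqrt n\gg h^\kappa$, for an exponent $\kappa$ that we compute. $\text{S}^3\text{d}$ reaches this threshold up to a logarithmic factor. For the usual quasilinear dictionary, with powers up to $p$ and derivatives up to order $q\le 2p+1$, we prove $\kappa=p+\lceil q/2\rceil$. For the dictionary of all monomials, with $q\ge3$ fixed and $p\to\infty$, we prove $\kappa=(1+o(1))\sqrt{2m}$.

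The lower bounds on $\kappa$ hold for every smooth field. They are attained by generic solutions of every polynomial evolution equation that has a constant equilibrium with a linearization of order at least two. If the field itself is noisy and the dictionary has the same order as the equation, the exponent for generic analytic solutions becomes $\kappa+q$.

## 1 Introduction

A differential equation is a local law, so one may hope to read it off from an arbitrarily small part of a solution. This hope matters in practice, because sensors cover limited regions and large data sets are routinely cut down before they are analysed. On a small region, however, different physical terms look alike. This paper measures how quickly they become indistinguishable.

In dictionary-based discovery (Brunton et al., 2016; Rudy et al., 2017; Schaeffer, 2017), one seeks an equation

$$u_t=F(u,u_x,u_{xx},\dots)\tag{1}$$

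whose right side is a combination of $m$ candidate terms. Evaluating the candidates at $n$ points gives the regression

$$y=\Phi\theta+\nu,\qquad \nu\sim\mathcal N(0,\sigma^2I_n).\tag{2}$$

Yuan et al. (2019) solve (2) by sparse Bayesian learning, with local recovery as a stated aim. Several of their experiments use only a small subdomain of the data. Their selection theorem assumes $\Phi^T\Phi=I_m$. It allows any number of active terms and tolerates noise of order $\theta_{\min}/\sqrt{\log m}$, where $\theta_{\min}$ is the smallest absolute value of a nonzero coefficient. We ask how much of this guarantee survives for dictionaries that actually come from a small window of a solution.

Two lines of earlier work bear on this question. The first concerns identifiability and conditioning. Scholl et al. (2023) give uniqueness criteria for exact data. Boullé et al. (2026) prove a zero-one law for the linear independence of an evaluated dictionary. They observe numerically that short windows give large condition numbers, and they name quantitative stability under noise as a next step. He et al. (2022) bound the dimension of the data generated by linear equations and identify equations from local patches. Feng et al. (2026) document the ill-conditioning of polynomial libraries. Power laws in a small scale are familiar from super-resolution (Donoho, 1992) and from the flat limit of kernel matrices (Barthelmé and Usevich, 2021). We know of no earlier determination of the power for a PDE dictionary. The difficulty is that all columns are built from one function, which is itself constrained by (1).

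The second line, to which we reduce the problem, concerns polynomial interpolation on sumsets (Masser, 1983). The sharpest estimate we know is that of Fischler and Nakamaye (2014, Corollary 1.2), proved with Seshadri constants and a vanishing theorem. For the $m$ points that arise from the dictionary of all monomials of order $q$, it requires degree about $2^{(q+5)/2}\sqrt m$. We use the same vanishing theorem and obtain the optimal $\sqrt{2m}$ for a suitable choice of these points.

Our contributions are as follows. First, we compute the exponent $\kappa$ exactly for the quasilinear dictionaries used in experiments (Theorem 1). Second, we compute it asymptotically, with the sharp constant, for full polynomial dictionaries of order at least three (Theorem 2). In both cases the lower bound is elementary, and the work lies in showing that generic solutions attain it under Assumption 1 below. Finally, standard arguments turn $\kappa$ into recovery thresholds, both for model (2) and for noise in the field (Theorems 3 and 4). For the Korteweg–de Vries (KdV) example of Yuan et al., the two thresholds are $h^4$ and $h^7$.

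Section 2 sets up the problem, and Section 3 proves the results. Section 4 treats particular equations, including one that shows that a hypothesis such as Assumption 1 is needed. Section 5 discusses what remains open. Two lemmas are proved in the Appendix.

### 1.1 Notation

For a polynomial $P(u_0,u_1,\dots)$, write $P[u]=P(u,\partial_xu,\dots)$. The *order of $P$* is the largest $j$ for which $u_j$ occurs in it. For a smooth function or formal series $f(x,t)$, let $\operatorname{ord}f$ be the least total degree of a nonzero Taylor term at the origin, or $\infty$ if there is none. The *$k$-jet* of $f$ is its Taylor polynomial of degree $k$. The space of complex polynomials of degree at most $k$ in $(\xi,\tau)$ is $\Pi_k$. We put $\mathbb N=\{0,1,\dots\}$ and $|a|=\sum_i a_i$.

## 2 A Framework for Discovery from a Small Window

### 2.1 Model Specification

A dictionary is the real span $V$ of monomials $\phi_1,\dots,\phi_m$. We identify each element of $V$ with its coefficient vector. For $p,q\ge1$ we consider two dictionaries.

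- The *quasilinear dictionary* $\mathcal Q_{p,q}$ is spanned by $u_0^a$ and $u_0^au_b$ for $0\le a\le p$ and $1\le b\le q$. Here $m=(p+1)(q+1)$.
- The *full dictionary* $\mathcal P_{p,q}$ consists of all polynomials of degree at most $p$ in $u_0,\dots,u_q$. Here $m=\binom{p+q+1}{q+1}$.

The second is the general model class of Yuan et al., and the first is the one they use for the KdV and Fisher equations.

The window is $W_h=[-h,h]^2$. Given a field $u$ that is smooth near the origin, the $i$th column of $\Phi$ lists the values of $\phi_i[u]$ on the uniform $\sqrt n\times\sqrt n$ grid in $W_h$.

**Definition 1.** The *window exponent* of $V$ along $u$ is

$$\kappa(V,u)=\sup\{\operatorname{ord}P[u]:0\ne P\in V\}.$$

Thus $\kappa\le k$ exactly when the $k$-jets of $\phi_1[u],\dots,\phi_m[u]$ are linearly independent. In particular, $\kappa\ge1$.

Throughout, $F$ in (1) is a real polynomial of order $r$. Upper bounds on $\kappa$ use the following condition.

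**Assumption 1.** There is a constant $\bar u$ with $F(\bar u,0,\dots,0)=0$ such that the dispersion polynomial $\sum_j\partial_{u_j}F(\bar u,0,\dots,0)\lambda^j$ has degree $\rho\ge2$.

The KdV, Fisher, Kuramoto–Sivashinsky and viscous Burgers equations satisfy it with $\bar u=0$.

**Definition 2.** A statement holds for *generic solutions* of (1) if there is a nonzero polynomial $R$ such that it holds for every smooth solution with $R[u](0,0)\ne0$.

Under Assumption 1 such solutions exist. Where $\partial_{u_r}F\ne0$, one can solve (1) for $\partial_x^ru$ and apply the Cauchy–Kovalevskaya theorem in $x$, with Cauchy data truncated from a formal solution. This realizes any finite list of spatial derivatives at which $\partial_{u_r}F\neq0$. If an analytic solution on a connected domain has $R[u]\ne0$ at one point, then almost every point is an admissible centre for the window.

### 2.2 The $\text{S}^3\text{d}$ Estimator

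The algorithm of Yuan et al. works with the cost

$$\mathcal L(\theta,\gamma)=\sigma^{-2}\|y-\Phi\theta\|^2+\sum_i\theta_i^2/\gamma_i+\log\det\big(\sigma^2I_n+\Phi\operatorname{diag}(\gamma)\Phi^T\big),$$

where $\gamma\ge0$ and $0/0=0$. It starts from $\gamma=\mathbf 1$. Each step replaces the last term, which is concave, by its tangent at the current $\gamma$ and minimizes the result. We write $\theta^{(k)}$, $k\ge1$, for the iterates.

## 3 Theoretical Guarantees

We first reduce upper bounds on $\kappa$ to interpolation in the plane. We then treat the two dictionaries, and finally derive the statistical consequences.

### 3.1 Reduction to Polynomial Interpolation

Let $V$ be $\mathcal Q_{p,q}$ or $\mathcal P_{p,q}$, and let $V[w]$ be the complex span of the functions $\phi_i[w]$.

**Lemma 1.** *Let Assumption 1 hold. Let $w_\epsilon$ be complex analytic solutions of $w_t=\partial_x^\rho w$. Suppose that $m$ elements of $V[w_\epsilon]$ converge coefficientwise, as $\epsilon\to0$, to series with linearly independent $k$-jets. Then $\kappa(V,u)\le k$ for generic solutions of (1).*

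**Proof.** Independence is an open condition. We may therefore fix one solution $w=w_\epsilon$ for which the $k$-jets of the $\phi_i[w]$ are independent.

For every sequence $c=(c_j)$, equation (1) has a unique formal solution with $\partial_x^ju(0,0)=c_j$. Its coefficients are polynomials in $c$ and in the coefficients of $F$. The Taylor series of any smooth solution is of this form. Hence the $m\times m$ minors of the matrix of $k$-jets of the $\phi_i[u]$ are real polynomials in $c$. It suffices to show that one of them is nonzero at some complex $c$.

Let $b$ be the leading coefficient of the dispersion polynomial, and put

$$u(x,t)=\bar u+\delta^{2r}\,\tilde w(x/\delta,\ bt/\delta^\rho).$$

Then (1) becomes $\tilde w_t=F_\delta[\tilde w]$, where

$$F_\delta=b^{-1}\delta^{\rho-2r}F(\bar u+\delta^{2r}u_0,\ \delta^{2r-1}u_1,\ \dots,\ \delta^ru_r)=u_\rho+O(\delta).$$

Let $\tilde w$ be the formal solution with $\tilde w(x,0)=w(x,0)$. It tends to $w$ coefficientwise as $\delta\to0$, so the $k$-jets of the $\phi_i[\tilde w]$ are independent for small $\delta\ne0$. Both dictionaries are invariant under shifting $u_0$ and rescaling each $u_j$, and rescaling $x$ and $t$ preserves $\operatorname{ord}$. The $k$-jets of the $\phi_i[u]$ are therefore independent too. ∎

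We apply Lemma 1 to sums of exponentials. For $A=(\xi,\tau)\in\mathbb C^2$ put $z_A=e^{\xi x+\tau t}$, and let $\chi(\lambda)=(\lambda,\lambda^\rho)$. Given frequencies $\lambda_i$, write $\chi_i=\chi(\lambda_i)$ and $z_i=z_{\chi_i}$. Each $z_i$ solves $w_t=\partial_x^\rho w$. We use two elementary facts.

**(E1)** Let $\lambda_0,\dots,\lambda_q$ be distinct and let $w=\sum_i c_iz_i$ with all $c_i\ne0$. By the Vandermonde determinant, $w,\partial_xw,\dots,\partial_x^qw$ have the same span as $z_0,\dots,z_q$.

**(E2)** For $f\in\Pi_k$, the value of $f(\partial_x,\partial_t)(x^it^jz_A)$ at the origin is $\partial_\xi^i\partial_\tau^jf(A)$. Hence a family of functions $x^it^jz_A$ has independent $k$-jets exactly when the corresponding functionals $f\mapsto\partial_\xi^i\partial_\tau^jf(A)$ are independent on $\Pi_k$.

### 3.2 The Exact Exponent of the Quasilinear Dictionary

**Theorem 1.** *Let $q\le2p+1$. Every smooth $u$ satisfies*

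$$\kappa(\mathcal Q_{p,q},u)\ge p+\lceil q/2\rceil .$$

*Under Assumption 1, equality holds for generic solutions of (1).*

**Proof.** *Lower bound.* Let $p'=\lfloor q/2\rfloor\le p$. The space $\mathcal Q_{p',q}$ has dimension $(p'+1)(q+1)>q(q+1)/2$. It therefore contains some $P\ne0$ with $\operatorname{ord}P[u]\ge q$. The product $(u_0-u(0,0))^{p-p'}P$ lies in $\mathcal Q_{p,q}$ and vanishes along $u$ to order at least $p-p'+q=p+\lceil q/2\rceil$.

*Upper bound.* We prove $\kappa\le k:=p+q/2$ for every even $q$ and every $p$. Odd $q$ then follows from $\mathcal Q_{p,q}\subset\mathcal Q_{p,q+1}$.

Take distinct nonzero $\lambda_0,\dots,\lambda_q$, and put

$$w=z_0+\epsilon(z_1+\dots+z_{q-1})+\epsilon^2z_q .$$

For $0\le i<q$, let $R_i$ be the polynomial of degree at most $q$ with $R_i(0)=0$ and $R_i(\lambda_j)=\delta_{ij}$ for $0\le j<q$. By (E1), $\mathcal Q_{p,q}[w]$ contains the $m$ functions

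$$w^a\ \ (0\le a\le p),\qquad w^az_i\ \ (0\le a<p,\ 1\le i\le q),$$

$$w^pR_0(\partial_x)w,\qquad \epsilon^{-1}w^pR_i(\partial_x)w\ \ (1\le i<q).$$

As $\epsilon\to0$ they tend to the exponentials $z_A$, where $A$ runs through the $q+1$ progressions

$$\{a\chi_0\}_{0\le a\le p+1},\qquad\{\chi_i+a\chi_0\}_{0\le a\le p}\ \ (1\le i<q),\qquad\{\chi_q+a\chi_0\}_{0\le a\le p-1}.\tag{3}$$

By Lemma 1 and (E2), it remains to choose the frequencies so that evaluations at these points are independent on $\Pi_k$.

Let $\alpha$ and $\beta$ be the local inverses of $\lambda\mapsto\lambda^\rho-\lambda$ with $\alpha(0)=0$ and $\beta(0)=1$. Then $\alpha'(0)=-1$ and $\beta'(0)=1/(\rho-1)$. For small $\eta>0$, set $\lambda_0=\beta(\eta)$ and $\lambda_q=\alpha(\eta)$. Let $\lambda_1,\dots,\lambda_{q-1}$ be the numbers

$$\beta(0),\qquad \alpha(j\eta),\ \beta(j\eta)\quad(1-q/2\le j\le-1).$$

All these frequencies are distinct and nonzero. Call $(\tau-\xi)/\eta$ the *level* of the point $(\xi,\tau)$. The points $\chi(\alpha(j\eta))$ and $\chi(\beta(j\eta))$ have level $j$, and adding $\chi_0$ raises the level by one.

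The points (3) are distinct. Indeed, $\xi-\lambda_0\cdot\text{level}$ is constant along each progression. On the progression starting at $\chi(\alpha(j\eta))$, where $j=0$ gives the origin, it equals

$$-j-\frac{j\rho}{\rho-1}\,\eta+O(\eta^2).$$

On the progression starting at $\chi(\beta(j\eta))$, where $j\le0$, it equals $1-j+O(\eta^2)$. These values are pairwise different for small $\eta$.

The points occupy the $k+1$ levels $1-q/2,\dots,p+1$. At most two progressions start at any level, so the $i$th level from the bottom holds at most $2i$ points. One progression ends at the top level and at most two end at any other, so the $i$th level from the top holds at most $2i-1$ points. Number the level lines alternately from the top and the bottom. Then line $j$ holds at most $j$ points.

We finish with the construction of Radon (1948). For a point $A$ on line $j$, multiply the equations of lines $j+1,\dots,k+1$ by the factors $\xi-\xi_B$, where $B$ runs over the other points on line $j$. The product has degree at most $k$. It is nonzero at $A$ and vanishes at all other points on lines $j,\dots,k+1$. These products give a triangular evaluation matrix with nonzero diagonal. ∎

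### 3.3 The Sharp Exponent of the Full Dictionary

For the full dictionary, the exponents form a planar projection of the lattice points of a simplex. We let these points collide in large clusters by approaching a resonance among three frequencies. We then interpolate on the clusters.

Let $q\ge3$, and put $\ell=(1,11,121,0,\dots,0)\in\mathbb Z^q$ and $L=|\ell|=133$.

**Lemma 2.** *For every $\rho\ge2$ there are distinct nonzero $\lambda_1,\dots,\lambda_q\in\mathbb C$ such that the map $\pi:\mathbb Z^q\to\mathbb C^2$, $\pi(a)=\sum_ia_i\chi(\lambda_i)$, has the following properties.*

1. *Its kernel is $\mathbb Z\ell$.*
2. *The preimage of every complex line through $0$ has rank at most two.*
3. *If $(\lambda_1^\rho,\lambda_2^\rho,\lambda_3^\rho)$ is proportional to a nonzero $g\in\mathbb Z^3$, then $\|g\|_\infty\ge1000$.*

**Proof.** See the Appendix.

At a point $A\in\mathbb C^2$, blow up $A$, then the point where the exceptional curve meets the strict transform of the horizontal line $\tau=\tau_A$, and so on, $L$ times in all. Label the centres $(A,1),\dots,(A,L)$. For an irreducible plane curve $\mathcal C$, let $e_{\mathcal C}(A,j)$ be the multiplicity of its strict transform at $(A,j)$. It is at most $\deg\mathcal C$.

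In this subsection, inner products and norms of such functions refer to counting measure on $\mathbb C^2\times\{1,\dots,L\}$. Bézout's theorem and Noether's formula (Casas-Alvero, 2000, Section 3.3) give

$$\langle e_{\mathcal C},e_{\mathcal C'}\rangle\le\deg\mathcal C\,\deg\mathcal C'\qquad\text{for distinct irreducible curves }\mathcal C,\mathcal C'.\tag{4}$$

We also use Kawamata–Viehweg vanishing (Lazarsfeld, 2004, Theorem 4.3.1). It states that if a divisor $D$ on a smooth complex projective surface has $D^2>0$ and meets every irreducible curve nonnegatively, then $H^1(K+D)=0$, where $K$ is the canonical class.

**Lemma 3.** *Let $S\subset\mathbb C^2$ be finite, and let $\mu$ be a positive integer function on $S$. Put $\omega(A,j)=\mu(A)+1$ for $A\in S$, and $\omega=0$ elsewhere. Suppose that $\|\omega\|<k+3$ and that $\langle\omega,e_{\mathcal C}\rangle\le(k+3)\deg\mathcal C$ for every irreducible plane curve $\mathcal C$. Then the functionals*

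$$f\mapsto\partial_\xi^i\partial_\tau^jf(A),\qquad A\in S,\quad i+Lj<L\mu(A),$$

*are independent on $\Pi_k$.*

**Proof.** Blow up $\mathbb P^2$ at all $(A,j)$ with $A\in S$. Let $H$ be the class of a line, and let $E_{A,j}$ be the total transforms of the exceptional curves. Put

$$D=(k+3)H-\sum\omega(A,j)E_{A,j}.$$

Then $D^2=(k+3)^2-\|\omega\|^2>0$. The exceptional components have classes $E_{A,j}-E_{A,j+1}$ and $E_{A,L}$, and $D$ meets them nonnegatively. By hypothesis, the same holds for strict transforms of plane curves. Hence $K+D=kH-\sum\mu(A)E_{A,j}$ has vanishing $H^1$.

Take coordinates centred at $A$. Along the $s$th exceptional component, $\xi^i\tau^j$ vanishes to order $i+sj$, while $\sum_jE_{A,j}$ has coefficient $s$. The direct image of $\mathcal O(K+D)$ is therefore $\mathcal I(k)$, where $\mathcal I$ is generated at $A$ by the monomials with $i+Lj\ge L\mu(A)$. By the Leray spectral sequence, $H^1(\mathbb P^2,\mathcal I(k))$ injects into $H^1(K+D)=0$. Thus $\Pi_k\to\mathcal O/\mathcal I$ is onto, which is the claim. ∎

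**Theorem 2.** *Every smooth $u$ satisfies $\kappa(\mathcal P_{p,q},u)\ge\sqrt{2m}-3/2$. For each $q\ge3$ there are constants $C_q$ and $p_q$ such that, under Assumption 1 and for $p\ge p_q$, generic solutions of (1) satisfy*

$$\kappa(\mathcal P_{p,q},u)\le\big(1+C_q\,p^{-1/3}\big)\sqrt{2m}.$$

**Proof.** The lower bound follows from $m\le(\kappa+1)(\kappa+2)/2$. In the rest of the proof, implied constants depend only on $q$.

*Step 1: clusters.* Take $\pi$ from Lemma 2, and define

$$\Delta_p=\{a\in\mathbb N^q:|a|\le p\},\qquad S_p=\pi(\Delta_p),\qquad\mu_p(A)=\#\{a\in\Delta_p:\pi(a)=A\}.$$

The fibre over $A\in S_p$ has the form $\{a^A+j\ell:0\le j<\mu_p(A)\}$. With $d_A=p-|a^A|$, we have $\mu_p(A)=\lfloor d_A/L\rfloor+1$. Counting the first elements of the fibres gives $|S_p|=|\Delta_p|-|\Delta_{p-L}|\asymp p^{q-1}$. Moreover,

$$m=\sum_{a\in\Delta_p}(p-|a|+1)=\sum_{A\in S_p}\#\{(i,j)\in\mathbb N^2:i+Lj\le d_A\}.\tag{5}$$

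The last summand is $L\mu_p(A)^2/2+O(\mu_p(A))$, and $\sum_A\mu_p(A)=O(p^q)$. Hence the weight $\omega_p$ that Lemma 3 attaches to $(S_p,\mu_p)$ satisfies

$$\|\omega_p\|^2=2m\,(1+O(1/p)).\tag{6}$$

Now let $z_0,\dots,z_q$ have the frequencies $\epsilon,\ \lambda_1+\epsilon,\ \lambda_2,\dots,\lambda_q$, and put $w=z_0+\dots+z_q$. By (E1), $\mathcal P_{p,q}[w]$ consists of all polynomials of degree at most $p$ in the $z_i$. Write $z^a=z_1^{a_1}\cdots z_q^{a_q}$. Since $\pi(\ell)=0$ and $\ell_1=1$, as $\epsilon\to0$ we have

$$X:=\frac{z_0-1}{\epsilon}\to x,\qquad T:=\frac{z^\ell-z_0}{\epsilon\,\rho\lambda_1^{\rho-1}}\to t .$$

These expressions have degrees $1$ and $L$ in the $z_i$. So the functions $X^iT^jz^{a^A}$ with $i+Lj\le d_A$ lie in $\mathcal P_{p,q}[w]$, and they tend to $x^it^jz_A$. By (5) there are $m$ of them.

Since $d_A<L\mu_p(A)$, Lemma 1 and (E2) reduce the theorem to checking the hypotheses of Lemma 3 for $\omega_p$.

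*Step 2: lines.* We show that every line $\mathcal C$ has $\langle\omega_p,e_{\mathcal C}\rangle\le\sqrt{2m}$ once $p$ is large. Let $N=\#\{a\in\Delta_p:\pi(a)\in\mathcal C\}$. Since $\mu_p+1\le2\mu_p$ on $S_p$, the inner product is at most $2LN$ if $\mathcal C$ is horizontal, and at most $2N$ otherwise.

By Lemma 2, the points counted by $N$ lie in a coset of a lattice of rank at most two that contains $\ell$. In particular $N\le(p+1)^2$. This settles $q\ge4$, because $\sqrt m\asymp p^{(q+1)/2}$.

Let $q=3$. If the rank is one, then $N\le p+1$. If it is two, the points lie in a plane $g\cdot a=\text{const}$, where $g\in\mathbb Z^3$ is primitive and $g_1+11g_2+121g_3=0$. Reduction modulo 11 shows that $G:=\|g\|_\infty\ge11$. If $\mathcal C$ is horizontal, then $g$ is proportional to $(\lambda_i^\rho)$, so $G\ge1000$.

To count the points, relabel the coordinates so that $|g_3|=G$, and let $c=\gcd(g_2,G)$. The equation of the plane fixes $a_1$ modulo $c$, then $a_2$ modulo $G/c$, and then $a_3$. Thus

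$$N\le(p/c+1)(pc/G+1)\le p^2/G+2p+1 .$$

In all cases $\langle\omega_p,e_{\mathcal C}\rangle\le0.266\,p^2+O(p)$, whereas $\sqrt{2m}\ge p^2/\sqrt{12}>0.288\,p^2$.

*Step 3: other curves.* Let $\mathcal C$ be irreducible of degree $d\ge2$. Its translates are pairwise distinct, since a curve preserved by a nonzero translation contains a line. Intersecting translates is a standard device in zero estimates (Philippon, 1986). Here we average over them.

Let $s=\lceil p^{2/3}\rceil$ and $\Omega=S_{p+s}\times\{1,\dots,L\}$. Let $e$ equal $e_{\mathcal C}$ over $S_p$ and zero elsewhere. For $B\in S_s$, put $e^B(A,j)=e(A-B,j)$. This function is supported in $\Omega$ and is at most $e_{\mathcal C+B}$. So (4) gives $\langle e^B,e^{B'}\rangle\le d^2$ for $B\ne B'$.

Let $\bar e$ be the average of the $e^B$. We have $\|e\|^2\le d\|e\|_1=d\|\bar e\|_1\le d\sqrt{|\Omega|}\,\|\bar e\|$. Therefore

$$\|\bar e\|^2\le d^2+\frac{\|e\|^2}{|S_s|}\le d^2+\frac{d\sqrt{|\Omega|}}{|S_s|}\,\|\bar e\|,$$

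and consequently

$$\|\bar e\|\le d\Big(1+\frac{\sqrt{|\Omega|}}{|S_s|}\Big)=d\,\big(1+O(p^{-(q-1)/6})\big).$$

Adding a fixed preimage of $B$ in $\Delta_s$ shows that $\mu_{p+s}(A+B)\ge\mu_p(A)$. Hence $\langle\omega_p,e\rangle\le\langle\omega_{p+s},e^B\rangle$ for every $B\in S_s$. Average over $B$, and apply Cauchy–Schwarz and (6) with $p+s$ in place of $p$. Since $q\ge3$, this gives

$$\langle\omega_p,e_{\mathcal C}\rangle\le\|\omega_{p+s}\|\,\|\bar e\|\le d\,\sqrt{2m}\,\big(1+O(p^{-1/3})\big).$$

By (6) and Steps 2 and 3, Lemma 3 applies with $k=\lfloor(1+C_qp^{-1/3})\sqrt{2m}\rfloor$ for a suitable $C_q$. ∎

**Remark 1.** The resonance is what gives the sharp constant. Lemma 3 charges $\mu+1$ for a cluster of multiplicity $\mu$, which is efficient only when $\mu$ is large. For $q=2$ one can instead take three algebraically independent frequencies, with no collisions and $L=\mu=1$. A line then holds at most $p+1$ of the $m$ exponents, and Step 3 gives $\kappa\le(2+o(1))\sqrt m$ for generic solutions under Assumption 1.

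### 3.4 Support Recovery and Error Bounds

In this subsection $V$ and $u$ are fixed, and $\kappa=\kappa(V,u)$ is finite. We take $h$ small and $\sqrt n>\kappa$. Constants may depend on $V$, $u$ and $\theta$, but not on $h$, $n$ or $\sigma$.

**Lemma 4.** *The least singular value of $\Phi$ lies between $c\sqrt n\,h^\kappa$ and $C\sqrt n\,h^\kappa$ for some $c,C>0$.*

**Proof.** See the Appendix.

**Theorem 3.** *Consider model (2), and fix $\theta\in\mathbb R^m$.*

*(i) There is a vector $\theta'$ with a different support, independent of $h$, $n$ and $\sigma$, such that every estimator $\hat S$ satisfies*

$$\mathbb P_\theta(\hat S\ne\operatorname{supp}\theta)+\mathbb P_{\theta'}(\hat S\ne\operatorname{supp}\theta')\ge1-\frac{C\sqrt n\,h^\kappa}{\sigma}.$$

*(ii) Least squares has expected error at most $C\sigma/(\sqrt n\,h^\kappa)$, and the $\text{S}^3\text{d}$ iterates satisfy*

$$\mathbb E\sup_{k\ge1}\|\theta^{(k)}-\theta\|\le\frac{C\sigma}{\sqrt n\,h^\kappa}\sqrt{\log(2+n/\sigma^2)}.$$

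*When either bound tends to zero, thresholding that estimator at $\theta_{\min}/2$ recovers the support with probability tending to one.*

**Proof.** (i) Choose $\psi\in V$ with $\operatorname{ord}\psi[u]=\kappa$, and an index $i$ with $\psi_i\ne0$. Put $\theta'=\theta+\psi$ if $\theta_i=0$, and $\theta'=\theta-(\theta_i/\psi_i)\psi$ otherwise. The supports differ at $i$. The total variation distance between the two laws of $y$ is at most $\|\Phi(\theta-\theta')\|/\sigma\le C\sqrt n\,h^\kappa/\sigma$.

(ii) Let $\nu_\Phi$ be the projection of $\nu$ onto the range of $\Phi$, so that $\mathbb E\|\nu_\Phi\|\le\sigma\sqrt m$. Lemma 4 then gives the claim for least squares.

The first step of $\text{S}^3\text{d}$ minimizes a majorant of $\mathcal L$ that is exact at $\gamma=\mathbf 1$, and later steps do not increase $\mathcal L$. So every iterate has cost at most $\mathcal L(\theta,\mathbf 1)$. It follows that $\|y-\Phi\theta^{(k)}\|^2\le\|\nu\|^2+\sigma^2B$, where

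$$B=\|\theta\|^2+\log\det(I_m+\sigma^{-2}\Phi^T\Phi)\le C\log(2+n/\sigma^2).$$

Expanding the square gives $\|\Phi(\theta^{(k)}-\theta)\|\le2\|\nu_\Phi\|+\sigma\sqrt B$. Now apply Lemma 4, and use Markov's inequality for the last statement. ∎

Part (i) does not depend on where the samples lie in $W_h$. If $\kappa=\infty$, it holds with every finite exponent.

**Remark 2.** Like the selection theorem of Yuan et al., Theorem 3 puts no cap on the number of active terms. A cap can lower the exponent. Among $P\neq 0$ with at most $s\le p+1$ terms, in either dictionary, the largest value of $\operatorname{ord}P[u]$ is exactly $s-1$ for generic solutions. The polynomial $(u_0-u(0,0))^{s-1}$ gives the lower bound. For the upper bound, the Wronskian in $x$ of any $s$ distinct monomials is a nonzero differential polynomial, because they are linearly independent over the constants.

Model (2) treats $\Phi$ as exact. If the field itself is measured with error, a competing equation comes with its own solution. The next theorem shows how close that solution can be.

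**Theorem 4.** *Let $V$ have order $q$, and let $u$ solve (1) with $F\in V$ of order $r\ge2$.*

*(i) Suppose that $u$ is analytic and $(\partial_{u_r}F)[u](0,0)\ne0$. Let $P\in V$ have order at most $r$, with $\operatorname{ord}P[u]\ge k\ge1$. For all but at most one $\delta\in\mathbb R$, the equation $v_t=(F+\delta P)[v]$ has an analytic solution near the origin with*

$$\sup_{W_h}|u-v|=O(h^{k+r}).$$

*(ii) For each $M$ there is a constant $C$ with the following property. If $G\in V$ has $\|G\|\le M$, and $v$ solves $v_t=G[v]$ on $W_h$ with $\|v\|_{C^{\kappa+q+1}(W_h)}\le M$, then*

$$\|G-F\|\le C\Big(h^{-\kappa-q}\sup_{W_h}|u-v|+h\Big).$$

**Proof.** (i) Let $G=F+\delta P$. For all but at most one $\delta$ we have $(\partial_{u_r}G)[u](0,0)\ne0$. The relation $G(u_0,\dots,u_r)=s$ is then locally equivalent to $u_r=\Psi(u_0,\dots,u_{r-1},s)$ with $\Psi$ analytic. In particular,

$$\partial_x^ru=\Psi(u,\dots,\partial_x^{r-1}u,\ u_t+\delta P[u]).$$

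Since $P[u](0,0)=0$, the Cauchy–Kovalevskaya theorem gives an analytic solution of $\partial_x^rv=\Psi(v,\dots,\partial_x^{r-1}v,v_t)$ with the same Cauchy data as $u$ on $x=0$. The difference $w=v-u$ is divisible by $x^r$. It satisfies

$$\partial_x^rw=\sum_{j<r}a_j\,\partial_x^jw+a\,(w_t-\delta P[u])$$

with analytic coefficients. If $\operatorname{ord}w=o<\infty$, the left side has order exactly $o-r$. The terms on the right that contain $w$ have larger order, because $r\ge2$. Hence $o-r\ge k$.

(ii) Let $w=v-u$ and $K=\kappa+q$. On $W_h$, the $K$-jet of $w$ is bounded by $\sup|w|+Ch^{K+1}$. By equivalence of norms on polynomials, its coefficients are $O(h^{-K}\sup|w|+h)$. The identity

$$(G-F)[u]=w_t+G[u]-G[v]$$

gives the same bound for the $\kappa$-jet of $(G-F)[u]$. The linear map sending $P\in V$ to the $\kappa$-jet of $P[u]$ is injective, and the claim follows. ∎

Call the largest value of $\operatorname{ord}(u-v)$, over smooth solutions $v$ of other equations from $V$, the *field exponent*. By (ii) it is at most $\kappa+q$. Under the hypotheses of (i) and with $q=r$, it equals $\kappa+q$. In that case, $n$ samples of the field with Gaussian noise $\sigma$ cannot distinguish the two equations when $\sqrt n\,h^{\kappa+q}/\sigma\to0$.

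## 4 Examples

### 4.1 Prototypical PDEs

Table 1 applies Theorems 1 and 4 to three equations studied by Yuan et al. They list the KdV and Fisher dictionaries explicitly. For the Kuramoto–Sivashinsky equation they report 36 terms with derivatives up to order five, which we take to be $\mathcal Q_{5,5}$.

| Equation | Order | Dictionary | $m$ | $\kappa$ | Field exponent |
|---|---|---|---|---|---|
| Korteweg–de Vries | 3 | $\mathcal Q_{2,3}$ | 12 | 4 | 7 |
| Fisher | 2 | $\mathcal Q_{3,3}$ | 16 | 5 | between 6 and 8 |
| Kuramoto–Sivashinsky | 4 | $\mathcal Q_{5,5}$ | 36 | 8 | between 11 and 13 |

*Table 1: Exponents for generic analytic solutions. The lower ends of the two ranges come from $\mathcal Q_{3,2}$ and $\mathcal Q_{5,4}$.*

In model (2), the number of samples needed for KdV therefore scales as $\sigma^2h^{-8}$. For Kuramoto–Sivashinsky it scales as $\sigma^2h^{-16}$. No fixed smooth solution and no choice of centre lowers these powers.

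### 4.2 Comparison of Viscous and Inviscid Burgers Equations

Fix $q\ge3$ and take the full dictionary. For the Burgers equation with any positive viscosity, Theorem 2 gives $\kappa\asymp p^{(q+1)/2}$ for generic solutions. Without viscosity, Assumption 1 fails and the exponent is at least of order $p^q$.

**Proposition 1.** *Every smooth solution of $u_t+uu_x=0$ satisfies $\kappa(\mathcal P_{p,q},u)\ge m/(2pq)-1$.*

**Proof.** Let $f=u(\cdot,0)$, and use the local coordinates $(\zeta,t)$ given by $x=\zeta+tf(\zeta)$. Then $u=f(\zeta)$ and $\partial_x=J^{-1}\partial_\zeta$, where $J=1+tf'(\zeta)$. By induction, $J^{2b-1}\partial_x^bu$ is a polynomial in $t$ of degree at most $b-1$ for each $b\ge1$.

For $P\in\mathcal P_{p,q}$, the function $J^{(2q-1)p}P[u]$ is therefore a polynomial in $t$ of degree less than $2pq$. It has the same vanishing order as $P[u]$, and its $\kappa$-jet has at most $2pq(\kappa+1)$ coefficients. If $\kappa$ is finite, these coefficients determine $P$. Hence $m\le2pq(\kappa+1)$. ∎

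## 5 Conclusion and Discussion

On a small window, the size of the dictionary enters the noise tolerance through an exponent. The logarithmic dependence found for orthonormal designs therefore cannot extend to local PDE data, whatever the algorithm. In model (2), with no cap on the number of active terms, $\text{S}^3\text{d}$ already has the best possible power of $h$. Under Assumption 1, the generic values in Theorems 1 and 2 do not depend on the equation, so they can be computed before any data are collected.

Several questions remain open. Theorem 2 is asymptotic in $p$, its constants are large, and we have not found the sharp constant for $q=2$. The field exponent is only bracketed when the dictionary has higher order than the equation. Our upper bounds on $\kappa$ do not cover systems, equations of second order in time, or several space dimensions.

## Appendix: Proofs of Lemmas

**Proof of Lemma 2.** The two homogeneous equations

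$$\lambda_1+11\lambda_2+121\lambda_3=0,\qquad\lambda_1^\rho+11\lambda_2^\rho+121\lambda_3^\rho=0$$

have a nonzero complex solution. Suppose that $\chi_1,\chi_2,\chi_3$ span only a line. Then the nonzero $\lambda_i$ have the same $(\rho-1)$th power and hence the same modulus. This contradicts the first equation, because $11>1$ and $121>12$.

So the three vectors span $\mathbb C^2$, and their only linear relation, up to scale, is $\ell$. Since $\ell_1,\ell_2,\ell_3\ne0$, the vectors are pairwise independent. In particular, $\lambda_1,\lambda_2,\lambda_3$ are distinct and nonzero. Choose $\lambda_4,\dots,\lambda_q$ algebraically independent over $\mathbb Q(\lambda_1,\lambda_2,\lambda_3)$. Property 1 follows.

For property 2, extend $\pi$ linearly, and let $a,b\in\mathbb Q^q$ satisfy $\det(\pi a,\pi b)=0$. It suffices to show that $a,b,\ell$ are linearly dependent. The equation is a polynomial identity in $\lambda_4,\dots,\lambda_q$. For distinct $i,j\ge4$, the coefficient of $\lambda_i\lambda_j^\rho$ is $a_ib_j-a_jb_i$. After an invertible rational change of the pair $(a,b)$, we may therefore assume that $b_i=0$ for all $i\ge4$.

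If $a_i\ne0$ for some $i\ge4$, the coefficients of $\lambda_i$ and $\lambda_i^\rho$ give $\pi b=0$, so $b\in\mathbb Q\ell$. Otherwise $a$ and $b$ are both supported on the first three coordinates, and a nontrivial complex combination of them lies in $\mathbb C\ell$. In both cases $a,b,\ell$ are dependent.

For property 3, first let $\rho=2$. Eliminating $\lambda_1$ shows that $y=\lambda_2/\lambda_3$ satisfies $6y^2+121y+671=0$. The roots are neither real nor purely imaginary, so $y^2\notin\mathbb R$ and no such $g$ exists. Now let $\rho\ge3$. The first equation gives $\max(|\lambda_1|,|\lambda_2|)\ge10|\lambda_3|>0$. Hence $\|g\|_\infty\ge10^\rho|g_3|\ge1000$. ∎

**Proof of Lemma 4.** The upper bound follows by applying $\Phi$ to an element of $V$ that vanishes along $u$ to order $\kappa$.

For the lower bound we use leading forms, as in de Boor and Ron (1990). Choose a basis $P_1,\dots,P_m$ of $V$ adapted to the filtration by $\operatorname{ord}P[u]$. The lowest homogeneous parts $f_i$ of the $P_i[u]$ are then linearly independent, and their degrees satisfy $d_i\le\kappa$. Uniformly for $\zeta\in[-1,1]^2$,

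$$h^{-d_i}P_i[u](h\zeta)=f_i(\zeta)+O(h).$$

The root mean square over a grid with more than $\kappa$ points per side is a norm on polynomials of degree at most $\kappa$. These norms converge to the normalized $L^2$ norm as $n\to\infty$, so they are uniformly equivalent. For $P=\sum_i b_iP_i$ and small $h$, it follows that

$$n^{-1/2}\|\Phi P\|\ge(c-Ch)\Big(\sum_ib_i^2h^{2d_i}\Big)^{1/2}\ge c'h^\kappa\|P\|.\qquad∎$$
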